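# Chi-Square Scan-Based Fairness Auditing: Near-Optimal Certification for Every Collection of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness audits commonly use either one chi-square statistic for all groups together or a separate test for each group. Both are instances of a *chi-square scan*, which applies Bonferroni-weighted chi-square tests to a list of subspaces. We prove that no test does essentially better than a scan. Consider any collection of groups, any set of disparities to be excluded, and a target bounded away from 0 and 1. If the best possible audit needs $n^*$ observations, then some scan needs at most $n^*\exp\{C\sqrt{\log n^*\log\log n^*}\}$. The constant does not depend on the groups or on their number. The sample complexity of certification is therefore determined, up to a subpolynomial factor, by a covering number. The same holds for detecting an arbitrary set of Gaussian mean shifts. The core is a dimension-free inequality: exponential moment bounds on the quadratic forms of a random vector control its inner product with an independent copy. Its proof rests on a noise sensitivity theorem for Hessians of convex functions.

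*Keywords:* Minimax testing; Sample complexity; Signal detection; Noise sensitivity

## 1 Introduction

A model that performs well on average may perform badly on a subpopulation, and the affected subpopulation is rarely known in advance. Auditors therefore examine large collections of overlapping groups (Kearns et al., 2018; Cherian and Candès, 2024). Tang et al. (2026a) use empirical likelihood for two tasks. They certify a model when one joint chi-square test finds no disparity, and they flag groups by separate tests. Tang et al. (2026b) add tolerances. A certificate based on non-rejection is only as reliable as the power of the test. This raises two questions. How many observations does a reliable certificate require, and is any statistic beyond chi-square needed to obtain it?

Answers are known for structured problems. Combining chi-square tests over several subspaces is a standard route to adaptation (Baraud et al., 2003; Ingster and Suslina, 2003). Tests of this family, with truncation where needed, are optimal for quadratically convex orthosymmetric constraints (see Li and Neykov, 2026) and for submatrix detection (Knight and Chhor, 2026). Each of these results uses the particular form of its alternative.

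Less is known in general. Addario-Berry et al. (2010) ask how the detection threshold depends on the structure of a class of sets, and they analyze the averaging and maximum tests. Abdalla et al. (2026) study Gaussian shifts along general sets of directions. Bun et al. (2026) give general bounds for identity testing against a class of distinguishers, where testing can be quadratically cheaper than learning. A comparison of Gaussian testing with the optimized second moment appears in arXiv:2612.47594. Such comparisons concern the value of the risk, whereas we ask about the form of the test. We know of no earlier theorem showing that tests built from statistics of degree two are nearly optimal for every alternative.

We prove such a theorem. It has the form of the fractional Kahn–Kalai theorem (Frankston et al., 2021): the true threshold nearly equals a threshold defined by weighted covers with elementary certificates. Here the elementary certificates are chi-square tests.

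The contributions are as follows.

- **A universal form of audit.** For every auditing problem in Section 2, some chi-square scan attains the minimax sample size up to a subpolynomial factor. Its level is exact in the sense of holding at every sample size and for every bounded metric.
- **A formula for the sample complexity.** The minimax sample size is $N^{1-o(1)}$, where $N$ is a covering number of the set of unacceptable disparities.
- **General signal detection.** For every closed set of nonzero Gaussian shifts in $\mathbb R^d$, Bonferroni-weighted chi-square tests are optimal up to a factor $d^{o(1)}$.
- **Two inequalities.** One bounds inner products through quadratic forms. The other is a convex analogue of the theorem of Benjamini et al. (1999).

Section 2 gives the setup. Section 3 presents the scan and its optimality. Section 4 states the two inequalities, and Section 5 concludes. All proofs are in the Supplemental Material.

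## 2 The setup

A finite collection $\mathcal G$ of groups partitions the population into *cells*, on each of which all memberships are constant. Let $\mathcal X$ be the set of cells and $d=|\mathcal X|$. For each individual we observe the cell $X$ and a performance metric $M$. The target is $\theta\in(0,1)$. We assume the following.

- **C1.** The pairs $(X_i,M_i)$ are independent and identically distributed, and $0\le M\le1$.
- **C2.** The cell probabilities $p(x)=\mathbb P(X=x)>0$ are known, for example from a census.

**Definition 1.** The *disparity profile* is $u(x)=\mathbb E[M\mid X=x]-\theta$. The disparity of a group $G$ is $\epsilon_G=\mathbb E[u(X)\mid X\in G]$.

Let $\mathcal U$ be a nonempty compact subset of $[-\theta,1-\theta]^{\mathcal X}\setminus\{0\}$, consisting of the unacceptable profiles. The main example is
$$\mathcal U=\Big\{u\in[-\theta,1-\theta]^{\mathcal X}:\ \max_{G\in\mathcal G}w_G|\epsilon_G|\ge\epsilon\Big\},$$
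with any positive weights $w_G$ and any tolerance $\epsilon>0$.

An *audit* is a possibly randomized rule that grants or refuses a certificate. It is *reliable* if it grants the certificate with probability at least $2/3$ whenever $u=0$, and refuses it with probability at least $2/3$ whenever $u\in\mathcal U$. Let $n^*$ be the smallest sample size at which a reliable audit exists.

**Remark 1.** The null $u=0$ implies that $\epsilon_G=0$ for all $G\in\mathcal G$, which is the null of Tang et al. (2026a). The two are equivalent when the group indicators span all functions of the cell. This holds for a partition, and for any collection that contains the whole population and is closed under intersections.

**Notation.** Profiles carry the inner product $\langle u,v\rangle=\sum_xp(x)u(x)v(x)$, and we identify this space with Euclidean $\mathbb R^d$. The orthogonal projection onto a subspace $V$ is $P_V$. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Hilbert–Schmidt) norm. The operator norm is $\|\cdot\|_{\rm op}$. The vectors $Z,Z'$ are independent standard Gaussians. The letter $C$ denotes absolute constants, and
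$$\varphi(x)=\exp\Big\{C\sqrt{\log(x+16)\,\log\log(x+16)}\Big\}=x^{o(1)}\qquad(x\to\infty).$$
The constant in $\varphi$ may increase from one statement to the next.

## 3 Model fairness certification

### 3.1 Scan certification

A chi-square test with $r$ degrees of freedom at level $e^{-k}$ has substantial power when its noncentrality exceeds a multiple of $\sqrt{kr}+k$. A Bonferroni argument allows level $e^{-k}$ for a family of tests of total weight $e^{-k}$. This motivates the following definition.

**Definition 2.** A probability measure $\omega$ on the subspaces of $\mathbb R^d$ *covers $\mathcal U$ at $t$* if, for every $u\in\mathcal U$, there is a real $k\ge1$ such that
$$\omega\Big\{V:\ t\|P_Vu\|^2\ge\sqrt{k\dim V}+k\Big\}\ge e^{-k}.\tag{3.1}$$
The *scan number* $N=N(\mathcal U)$ is the infimum of those $t$ at which some $\omega$ covers $\mathcal U$.

The joint chi-square test corresponds to a point mass at $\operatorname{span}\{\mathbf 1_G:G\in\mathcal G\}$. Separate tests correspond to the uniform measure on the lines spanned by the $\mathbf 1_G$.

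Intermediate choices can give much better covers. Take $m\ge3$ regions, each with $m$ equally likely cells. Let $\mathcal G$ consist of all unions of cells within one region, and let $w_G=m\mathbb P(G)$. Both choices above cover $\mathcal U$ at $t=O(m^2/\epsilon^2)$. Using one subspace for each region covers it at $t=O(m^{3/2}\sqrt{\log m}/\epsilon^2)$.

To obtain a finite-sample level, we use the split-sample form of the chi-square statistic due to Kim and Ramdas (2024). Put $\xi_i=M_i-\theta$.

**Algorithm 1** (scan certification; input $\omega$, a level $\alpha$, and $2n$ observations).

1. Compute $\hat u(x)=\{np(x)\}^{-1}\sum_{i\le n}\xi_i\mathbf 1\{X_i=x\}$.
2. Draw $V_1,V_2,\dots$ independently from $\omega$, and put $f_j=P_{V_j}\hat u$.
3. With the convention $0/0=0$, compute
$$\mathcal T_j=\frac{\sum_{i>n}\xi_if_j(X_i)}{\{\sum_{i>n}f_j(X_i)^2\}^{1/2}}.$$
4. Refuse the certificate if $\mathcal T_j>\sqrt{2\log\{j(j+1)/\alpha\}}$ for some $j$. Otherwise grant it.

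**Theorem 1.** *Suppose that C1 and C2 hold, and let $\alpha,\beta\in(0,1)$.*

*(i) If $u=0$, Algorithm 1 refuses the certificate with probability at most $\alpha$, for every $n$ and every $\omega$.*

*(ii) If $\omega$ covers $\mathcal U$ at $t$ and $n\ge C_{\alpha,\beta}\,t$, it refuses the certificate with probability at least $1-\beta$ whenever $u\in\mathcal U$. The constant $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$.*

The proof shows that the list can be stopped after $\lceil e^t\log(3/\beta)\rceil$ subspaces.

### 3.2 Optimality among all audits

The main result is a converse to Theorem 1.

**Theorem 2.** *Suppose that C1 and C2 hold. For all $\mathcal X$, $p$, $\theta$ and $\mathcal U$,*
$$\frac{\theta(1-\theta)\,N}{\varphi(\min\{N,d\})}\ \le\ n^*\ \le\ CN.$$
*The lower bound holds even if $M$ is known to be binary.*

**Corollary 1.** *Let $\bar n=n^*/\{\theta(1-\theta)\}$. For a suitable $\omega$, Algorithm 1 is reliable with at most $\bar n\,\varphi(\bar n)$ observations.*

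Thus, for fixed $\theta$, no statistic can improve on scans by a fixed power of the sample size, whatever the groups. The loss is bounded in terms of $n^*$ alone. This matters because the number of cells can be exponential in the number of attributes.

**Remark 2.** Suppose that the target is the unknown population mean. Replace $\xi_i$ by $M_i-M_i'$, where $M_i'$ comes from a fresh observation. Theorem 1 is unchanged, because its proof uses only that the pairs $(X_i,\xi_i)$ are i.i.d., that $|\xi_i|\le1$, and that $\mathbb E[\xi_i\mid X_i]=u(X_i)$. If the profiles in $\mathcal U$ have mean zero, the lower bound also persists, since every law used in its proof then has population mean $\theta$.

### 3.3 Gaussian observations

Suppose now that we observe $Y=\sqrt t\,u+Z$ in $\mathbb R^d$. Let $t^*$ be the infimum of those $t$ at which $u=0$ can be tested against $u\in\mathcal U$ with both error probabilities at most $1/3$.

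**Theorem 3.** *For every nonempty closed set $\mathcal U\subset\mathbb R^d\setminus\{0\}$,*
$$N/\varphi(d)\le t^*\le CN.$$
*The upper bound is attained by drawing $V_1,V_2,\dots$ from a covering measure and applying the ordinary chi-square test to $\|P_{V_j}Y\|^2$ at level $1/\{3j(j+1)\}$.*

No symmetry, sparsity or convexity is assumed. Theorem 3 includes separation in an arbitrary norm. It also includes the worst-case-risk version of every combinatorial testing problem of Addario-Berry et al. (2010).

## 4 Disparities that escape every scan

When no cover exists, the minimax theorem supplies a random profile against which every quadratic statistic fails. We must show that every other statistic fails too.

**Definition 3.** A random vector $\mu\in\mathbb R^d$, or its law, is *$b$-spread* if $\|\mu\|^2\le b$ almost surely and
$$\mathbb E\exp\langle\mu,A\mu\rangle\le\exp(1+\|A\|^2)\quad\text{for all symmetric }A\text{ with }0\preceq A\preceq I.\tag{4.1}$$

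Condition (4.1) is an uncentered bound of Hanson–Wright type.

**Theorem 4.** *If $\mu$ is $b$-spread and $\mu'$ is an independent copy, then*
$$\mathbb E\exp\{\langle\mu,\mu'\rangle/\varphi(b)\}\le5/4.$$

Applying (4.1) with $A$ proportional to $\mu'\mu'^{\top}$ gives such a bound only with a multiple of $\sqrt b$ in place of $\varphi(b)$.

To prove Theorem 4, we observe $\mu$ in Gaussian noise and study its posterior covariance, as in stochastic localization (Eldan, 2013). Resampling $\mu$ from the posterior, as in the planting argument of Mossel et al. (2022), shows that two independent observations produce nearly uncorrelated posterior covariances. The posterior covariance is the Hessian of a convex function. The next theorem shows that such a Hessian is then very sensitive to noise. As a result, any detectable signal would have to grow impossibly fast as the noise decreases.

Call $f:\mathbb R^d\to\mathbb R$ *$b$-regular* if it is smooth and convex, its derivatives of each order at least two are bounded, and $\operatorname{tr}\nabla^2f\le b$. For $0\le\rho\le1$, put
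$$s_f(\rho)=\mathbb E\,\Big\|\mathbb E\big[\nabla^2f(\sqrt\rho\,Z+\sqrt{1-\rho}\,Z')\mid Z\big]\Big\|^2.$$

**Theorem 5.** *Let $b\ge16$. There is a number $\Lambda$ with $4\le\Lambda\le(\log b)^C$, depending only on $b$, such that every $b$-regular $f$ satisfies*
$$s_f(1/\Lambda)\le e\,\big\{\|\mathbb E\nabla^2f(Z)\|^2+1\big\}.$$

For monotone Boolean functions, the first Fourier level controls the higher levels (Talagrand, 1996; Benjamini et al., 1999). Theorem 5 gives this role to the second Hermite level of a convex function, in line with the analogy developed by De et al. (2020, 2021). The proof uses both the positivity of the Hessian and the symmetry of its derivatives.

## 5 Concluding remarks

Joint certification and group-by-group testing are two ends of one family of procedures, and this family contains a nearly optimal audit for every collection of groups. Designing an audit thus reduces to finding a good cover of the unacceptable profiles by subspaces.

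The result has limits. We do not know whether $\varphi$ can be replaced by a power of the logarithm. The scan can involve exponentially many subspaces, and we make no claim of computational efficiency. The power guarantee uses the cell probabilities, although the level does not. Nulls that tolerate small nonzero disparities are not covered.

---

# SUPPLEMENTAL MATERIAL

## A Proofs of the theorems in Section 3

### A.1 Proof of Theorem 1

(i) Condition on the subspaces, on the first half of the sample, and on all the $X_i$. The remaining $\xi_i$ are independent, centered and bounded by 1. Hoeffding's inequality gives $\mathbb P(\mathcal T_j>z)\le e^{-z^2/2}$. The refusal probability is therefore at most $\sum_j\alpha/\{j(j+1)\}=\alpha$.

(ii) Fix $u\in\mathcal U$ and the corresponding $k$ in (3.1). Note that $k\le t$, since $\|u\|\le1$. With probability at least $1-\beta/3$, some $V_j$ with $j\le\lceil e^k\log(3/\beta)\rceil$ belongs to the set in (3.1). Condition on the list, and fix such a $j$. The square of its threshold is at most $k$ times a constant depending only on $\alpha$ and $\beta$.

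Put $x=n\|P_{V_j}u\|^2$ and $r=\dim V_j$. We have $\mathbb E\hat u=u$, and $\operatorname{Var}\langle\hat u,f\rangle\le\|f\|^2/n$ for every $f$. Hence $n\mathbb E\|f_j\|^2\le x+r$. The numerator of $\mathcal T_j$ has mean $x$ and variance at most
$$n\mathbb E\|f_j\|^2+n^2\operatorname{Var}\langle\hat u,P_{V_j}u\rangle\le2x+r.$$
The squared denominator has mean at most $x+r$. By the inequalities of Chebyshev and Markov, with probability at least $1-2\beta/3$,
$$\mathcal T_j\ge\sqrt{\beta/3}\,\Big(\frac{x}{\sqrt{x+r}}-\sqrt{6/\beta}\Big),$$
provided that the right side is positive.

For $n\ge t$, the inequality $x\ge(n/t)(\sqrt{kr}+k)$ gives $x^2/(x+r)\ge nk/(2t)$. Thus $\mathcal T_j$ exceeds its threshold once $n/t\ge C_{\alpha,\beta}$. ∎

### A.2 Proofs of Theorems 2 and 3

**Lemma A.1.** *Let $\mathcal U\subset\mathbb R^d\setminus\{0\}$ be nonempty and closed, and put $b_0=\min\{d,\,N\sup_{\mathcal U}\|u\|^2\}$. There is a compactly supported law on $\mathcal U$ such that independent draws $u,u'$ from it satisfy*
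$$\mathbb E\exp\{s\langle u,u'\rangle\}\le5/4\qquad\text{for }0\le s\le N/\varphi(b_0).$$

*Proof.* Clearly $0<N<\infty$. Put $t=N/7$ and $\mathcal U_0=\{u\in\mathcal U:t\|u\|^2\le\sqrt d+1\}$.

No measure covers $\mathcal U_0$ at $3t$. Indeed, if $\omega$ did, then $(\omega+\delta_{\mathbb R^d})/2$ would cover $\mathcal U$ at $6t<N$. To see this, replace $k$ by $2k$ on $\mathcal U_0$, and take $k=1$ outside it. In particular, the compact set $\mathcal U_0$ is nonempty.

For a subspace $V$ and $\sigma\in[0,1]$, define
$$g_u(V,\sigma)=\sigma t\|P_Vu\|^2-\sigma^2\dim V.$$
Suppose that a probability measure $\omega$ on pairs $(V,\sigma)$ satisfied $\int e^{g_u}d\omega\ge e$ for all $u\in\mathcal U_0$. Each such $u$ would then have some $k\ge1$ with $\omega\{g_u\ge k/2\}\ge e^{-k}$, because otherwise
$$\int e^{g_u}d\omega\le e^{1/2}+\int_{1/2}^\infty e^xe^{-2x}dx<e.$$
On the set $\{g_u\ge k/2\}$,
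$$t\|P_Vu\|^2\ge\sigma\dim V+\frac k{2\sigma}\ge\max\big\{\sqrt{2k\dim V},\,k/2\big\}\ge\tfrac13\big(\sqrt{k\dim V}+k\big).$$
The marginal of $\omega$ would therefore cover $\mathcal U_0$ at $3t$, a contradiction.

The kernel $e^{g_u(V,\sigma)}$ is continuous on a product of compact spaces. The minimax theorem now gives a law on $\mathcal U_0$ under which $\mu=\sqrt t\,u$ satisfies
$$\mathbb E\exp(\sigma\|P_V\mu\|^2)\le\exp(1+\sigma^2\dim V)\quad\text{for all }V\text{ and }\sigma\in[0,1].\tag{A.1}$$

Put $b=b_0+16$, so that $\|\mu\|^2\le b$, and let $J=\lceil\log_2b\rceil$. Given $0\preceq A\preceq I$, let $P_j$ be its spectral projection for the interval $(2^{-j-1},2^{-j}]$. Then
$$\langle\mu,A\mu\rangle\le1+\sum_{0\le j<J}2^{-j}\|P_j\mu\|^2,\qquad\sum_j4^{-j}\operatorname{rank}P_j\le4\|A\|^2.$$
Hölder's inequality and (A.1) give
$$\mathbb E\exp\Big\{\frac{\langle\mu,A\mu\rangle}{4J}\Big\}\le\exp\Big\{\frac1{4J}+\frac14+\frac{\|A\|^2}J\Big\}.$$
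Hence $\mu/\sqrt{4J}$ is $b$-spread. Apply Theorem 4 and absorb the factor $28J$ into $\varphi$. Smaller values of $s$ follow from Jensen's inequality. ∎

**Proof of Theorem 2.** Since $\|u\|\le1$, we have $N\ge1$. The upper bound follows from Theorem 1 with $t=2N$ and $\alpha=\beta=1/3$.

For the lower bound, put $v=\theta(1-\theta)$. Let $M$ given $X=x$ be Bernoulli with mean $\theta+u(x)$. The likelihood ratio of one observation with respect to $u=0$ is $1+u(X)(M-\theta)/v$. Under the null, the product of the ratios for $u$ and $u'$ has mean $1+\langle u,u'\rangle/v\ge0$.

Draw $u$ from the law in Lemma A.1, where now $b_0\le\min\{N,d\}$. The chi-square divergence of the resulting $n$-sample mixture from the null satisfies
$$1+\chi^2=\mathbb E(1+\langle u,u'\rangle/v)^n\le\mathbb E\exp(n\langle u,u'\rangle/v).$$
For $n\le vN/\varphi(b_0)$ this gives $\chi^2\le1/4$, so the total variation distance is at most $1/4$. The two error probabilities of any audit then sum to at least $3/4$, and no audit is reliable. ∎

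**Proof of Corollary 1.** Theorem 2 gives $N\le\bar n\,\varphi(N)$. Hence $\log N\le2\log\bar n+C$. Substituting this bound into $\varphi(N)$ and enlarging the constant gives $CN\le\bar n\,\varphi(\bar n)$. ∎

**Proof of Theorem 3.** In the Gaussian model, $1+\chi^2=\mathbb E\exp(t\langle u,u'\rangle)$. Lemma A.1 gives the lower bound as above.

For the upper bound, the levels sum to $1/3$. As in Section A.1, with probability at least $5/6$ the list contains a subspace $V_j$ from the set in (3.1) with $j\le\lceil e^k\log6\rceil$. Put $r=\dim V_j$. The critical value at level $e^{-z}$ is at most $r+2\sqrt{rz}+2z$ (Laurent and Massart, 2000), and here $z\le Ck$. The statistic has mean $r+x$ and variance $2r+4x$, where $x=t\|P_{V_j}u\|^2$. For $t\ge CN$, Chebyshev's inequality shows that it exceeds the critical value with probability at least $5/6$. ∎

## B Proofs of the theorems in Section 4

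Throughout, $b\ge16$ and $\ell=\log b$. This loses no generality in Theorem 4, since $b$ may be replaced by $b+16$.

### B.1 Proof of Theorem 5

We use the noncommutative Khintchine inequality (see van Handel, 2017). If $W=\sum_zZ_zA_z$ with fixed symmetric matrices $A_z$, then for every integer $k\ge1$,
$$\mathbb E\operatorname{tr}W^{2k}\le(2k-1)^k\operatorname{tr}\big[(\mathbb EW^2)^k\big].\tag{B.1}$$

The essential feature of the next lemma is that its first constant is smaller than 1.

**Lemma B.1.** *Let $f$ be $b$-regular. Put $H=\nabla^2f(Z)$, $H_0=\mathbb EH$, $T=\mathbb E\nabla^3f(Z)$ and $U=\mathbb E\nabla^4f(Z)$. Then*
$$\|T\|^2\le\tfrac{10}{11}\|H_0\|\,\|U\|+\ell^C(\|H_0\|^2+1).$$

*Proof.* After enlarging $C$, we may assume that $b$ exceeds any given absolute constant. Below, $o(1)$ refers to $b\to\infty$ and is uniform in $f$ and $d$.

The claim is trivial if $\|T\|\le1$. Otherwise divide $f$ by $\|T\|$, which preserves $b$-regularity. It then suffices to prove that
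$$\|T\|=1\ \text{ and }\ \|H_0\|\le\ell^{-5002}\quad\Longrightarrow\quad\|H_0\|\,\|U\|\ge\tfrac{11}{10}.\tag{B.2}$$
The tensors $T$ and $U$ are fully symmetric. Gaussian integration by parts gives
$$\mathbb E[H_{xy}Z_z]=T_{xyz},\qquad\mathbb E[H_{xx'}Z_yZ_{y'}]=U_{xx'yy'}+(H_0)_{xx'}\delta_{yy'}.\tag{B.3}$$

*Step 1: splitting the coordinates into separated blocks.* The matrix $\Gamma_{xx'}=\sum_{y,z}T_{xyz}T_{x'yz}$ is positive semidefinite with trace 1. Rotate the coordinates so that it is diagonal, with entries $r_x$.

Put $K=\ell^{10}$ and $R_j=K^{999-c-1000j}$ for $j\ge0$, where $c\in\{0,\dots,999\}$. The sets $\bigcup_{j\ge0}(R_{j+1},KR_{j+1}]$ are disjoint for different $c$. Choose $c$ so that the $r_x$ lying in this set sum to at most $1/1000$.

Let $J$ be the first index with $R_J\le b^{-4}$. For large $b$, we have $R_J\ge b^{-5}$ and $J+1\le\ell$. Define the blocks
$$I_j=\{x:KR_{j+1}<r_x\le R_j\}\quad(0\le j<J),\qquad I_J=\{x:r_x\le R_J\}.$$
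The entries of $T$ with an index outside all blocks have squared sum at most $3/1000$.

The following fact holds because $\Gamma\preceq R_jI$ on $I_j$. It is unaffected by rotations within blocks.

> (F) Form a matrix from entries of $T$ by letting one index range over $I_j$ as the row, and the other two range over any set of pairs as the column. This matrix has operator norm at most $\sqrt{R_j}$ and Hilbert–Schmidt norm at most 1.

*Step 2: entries with two indices in the same block are negligible.* Fix $j$. Let $\tau_j=\sum_{x,y\in I_j}\sum_zT_{xyz}^2$, let $W=(\sum_zT_{xyz}Z_z)_{x,y\in I_j}$, and let $Y=\sum_{x\in I_j}H_{xx}\in[0,b]$. By (B.3) and $H\succeq0$,
$$\tau_j=\mathbb E\sum_{x,y\in I_j}H_{xy}W_{xy}\le\mathbb E\big[Y\|W\|_{\rm op}\big].$$
By (F), the matrix $\mathbb EW^2$ has operator norm at most $R_j$ and trace at most 1. Take $k=\lceil\ell\rceil$ in (B.1). Since $R_j\ge b^{-5}$, we obtain $(\mathbb E\|W\|_{\rm op}^{2k})^{1/(2k)}\le C\sqrt{\ell R_j}$. Hölder's inequality then gives
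$$\tau_j\le C\sqrt{\ell R_j}\;b^{1/(2k)}(\mathbb EY)^{1-1/(2k)}\le C\sqrt{\ell R_j}\,(\mathbb EY+1/b).$$

For $j<J$, we have $|I_j|\le K^{999}/R_j$ and $\mathbb EY\le\sqrt{|I_j|}\,\|H_0\|$. Thus $\tau_j\le C\sqrt\ell\,K^{500}(\|H_0\|+1/b)$. For $j=J$, we have $\tau_J\le C\sqrt\ell/b$. The hypothesis of (B.2) therefore gives $\sum_j\tau_j=o(1)$.

Consequently, the entries whose indices lie in three different blocks have squared sum at least $0.997-o(1)$.

*Step 3: using convexity.* Define $S_{pxy}=T_{pxy}$ if all three indices lie in blocks and the block number of $x$ is strictly larger than those of both $p$ and $y$. Otherwise put $S_{pxy}=0$. By Step 2 and the symmetry of $T$,
$$\zeta:=\|S\|^2=\langle S,T\rangle\in[0.33,\,1].$$

Write $S_p$ for the matrix $(S_{pxy})_{x,y}$. Rotate within each block $I_i$ with $i<J$ so that the matrices $S_p$, $p\in I_i$, are mutually orthogonal. From now on $p$ and $q$ range over these blocks. For $p\in I_i$, put
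$$a_p=\big(\|S_p\|^2+KR_{i+1}/100\big)^{1/2}.$$
Then
$$\sum_pa_p^2\le\zeta+0.01,\qquad a_p^{-1}\sqrt{R_j}\le10K^{-1/2}\quad\text{for }p\in I_i\text{ and }j>i.\tag{B.4}$$

By (B.3), $\zeta=\sum_p\mathbb E[e_p^\top HS_pZ]$, where $e_p$ is a coordinate vector. Since $H\succeq0$, the Cauchy–Schwarz inequality gives
$$\zeta^2\le\Big(\sum_pa_p(H_0)_{pp}\Big)\Big(\sum_pa_p^{-1}\,\mathbb E\big[(S_pZ)^\top H\,S_pZ\big]\Big).$$
Using (B.3) and (B.4), we obtain
$$\zeta^2\le\|H_0\|\sqrt{\zeta+0.01}\,\big(\langle U,\Theta\rangle+\langle H_0,\Xi\rangle\big),\tag{B.5}$$
where
$$\Theta_{xyx'y'}=\sum_pa_p^{-1}S_{pxy}S_{px'y'},\qquad\Xi=\sum_pa_p^{-1}S_pS_p^\top.$$

Split the sum defining $\Xi_{xx'}$ according to the blocks of $p,x,x',y$. There are at most $\ell^4$ pieces. In a nonzero piece, $x$ lies in a later block than $p$. By (F) and (B.4), each piece has norm at most $10K^{-1/2}$. Hence $\|\Xi\|=o(1)$.

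*Step 4: using symmetry.* Let $\Theta^{\rm sym}$ be the average of the tensors $\Theta^\varpi$ over the 24 permutations $\varpi$ of the four indices. Then
$$\langle U,\Theta\rangle\le\|U\|\,\|\Theta^{\rm sym}\|,\qquad\|\Theta^{\rm sym}\|^2=\frac1{24}\sum_\varpi\langle\Theta,\Theta^\varpi\rangle.$$

Eight permutations preserve the pairing $\{xy\},\{x'y'\}$. Six of them produce a factor $\langle S_p,S_q^\top\rangle$, which vanishes because the two matrices have disjoint supports. The other two each give $\|\Theta\|^2$.

To bound $\|\Theta\|^2$, write $\Theta=\sum_i\Theta_i$ according to the block of $p$. Regard $\Theta_i$ as a positive semidefinite operator on matrices. Its nonzero eigenvalues are among the numbers $\|S_p\|^2/a_p\le\|S_p\|\le\sqrt{R_i}$, for $p\in I_i$. Therefore $\sum_i\|\Theta_i\|^2\le\zeta$. For $i<j$, (B.4) gives
$$\langle\Theta_i,\Theta_j\rangle\le\sqrt{R_j}\operatorname{tr}\Theta_i\le10K^{-1/2}.$$
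Hence $\|\Theta\|^2\le\zeta+o(1)$.

For each of the remaining 16 permutations, split $\langle\Theta,\Theta^\varpi\rangle$ into at most $\ell^6$ pieces according to the blocks of its six summation indices. By the symmetry of $T$, a nonzero piece has the form
$$\sum(a_pa_q)^{-1}\,T_{px_1x_2}T_{qx_2x_3}T_{px_3x_4}T_{qx_4x_1},\tag{B.6}$$
where $p\in I_i$, $q\in I_{i'}$, and $x_1,\dots,x_4$ range over $I_{j_1},\dots,I_{j_4}$. The support of $S$ forces
$$\max(j_1,j_2)>i,\quad\max(j_3,j_4)>i,\quad\max(j_2,j_3)>i',\quad\max(j_4,j_1)>i'.$$

We claim that one of the pairs $(j_1,j_3)$ and $(j_2,j_4)$ has one member larger than $i$ and the other larger than $i'$. By symmetry, assume that $j_1$ is the largest of the four, so that $j_1>\max(i,i')$. If $j_3>\min(i,i')$, the first pair works. Otherwise the constraints give $j_4>i$ and $j_2>i'$, and the second pair works.

Suppose that the first pair works; the other case is identical. In (B.6), sum over $x_1$ in the two factors containing it, and over $x_3$ in the other two. By (F), this gives two arrays indexed by $(p,q,x_2,x_4)$, with norms at most $\sqrt{R_{j_1}}$ and $\sqrt{R_{j_3}}$. The Cauchy–Schwarz inequality and (B.4) bound the absolute value of (B.6) by $100/K$. Since $\ell^6/K=o(1)$, we conclude that
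$$\|\Theta^{\rm sym}\|^2\le\zeta/12+o(1).$$

Substituting in (B.5) gives
$$\|H_0\|\,\|U\|\ge\frac{\sqrt{12}\,\zeta^{3/2}}{\sqrt{\zeta+0.01}}-o(1)\ge1.12-o(1).$$
This proves (B.2). ∎

**Proof of Theorem 5.** Write $s=s_f$. The Hermite expansion gives
$$s(\rho)=\sum_{k\ge0}\frac{\rho^k}{k!}\|\mathbb E\nabla^{k+2}f(Z)\|^2.$$
Thus $s'$ and $s''$ are given by the definition of $s_f$, with $\nabla^3f$ and $\nabla^4f$ in place of $\nabla^2f$.

For $\rho\le1/2$, apply Lemma B.1 to the $b$-regular function $z\mapsto f(y+\sqrt{1-\rho}\,z)/(1-\rho)$. Average over $y=\sqrt\rho\,Z$ and use the Cauchy–Schwarz inequality. With $\lambda=\ell^C\ge1$, this gives
$$s'\le\tfrac{10}{11}\sqrt{ss''}+2\lambda(s+1).$$
The function $w=s'/(s+1)$ therefore satisfies
$$w\le\tfrac{10}{11}\sqrt{w'+w^2}+2\lambda\qquad\text{on }[0,1/2].$$

Wherever $w\ge44\lambda$, it follows that $w'+w^2\ge(21w/20)^2$, and so $w'\ge w^2/10$. If $w$ reached $44\lambda$ in $[0,1/4]$, then $1/w$ would decrease from that point on at rate at least $1/10$. It would reach zero before $\rho=1/2$, which is impossible. Thus $w\le44\lambda$ on $[0,1/4]$.

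Take $\Lambda=44\lambda$ and integrate $w$ over $[0,1/\Lambda]$. This gives $s(1/\Lambda)+1\le e\{s(0)+1\}$. ∎

### B.2 Proof of Theorem 4

We use the variational inequality $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^g$.

Let $\mu$ have a law $\nu$ supported on $\{\|\mu\|^2\le b\}$. Put $Y_t=t\mu+B_t$, where $B$ is an independent Brownian motion. The log-density of $Y_t$ with respect to $\gamma_t=N(0,tI)$ is the convex function
$$F_t(y)=\log\int\exp\{\langle\mu,y\rangle-t\|\mu\|^2/2\}\,d\nu(\mu).$$
Its gradient $m_t$ is the posterior mean, and its Hessian $\Sigma_t$ is the posterior covariance. Hence $F_t$ is $b$-regular. Define
$$D_\nu(t)=\mathrm{KL}(\operatorname{law}(Y_t)\,\|\,\gamma_t),\qquad Q(t)=t\,\mathbb E\|m_t(Y_t)\|^2=t\,\mathbb E\langle m_t(Y_t),\mu\rangle.$$

The process $m_t(Y_t)$ is a martingale, so $Q$ is nondecreasing. Convexity gives $F_t(Y_t)-F_t(B_t)\le t\langle m_t(Y_t),\mu\rangle$, and Jensen's inequality gives $\mathbb EF_t(B_t)\le0$. Therefore
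$$D_\nu(t)\le Q(t)\le tb.\tag{B.7}$$

**Lemma B.2.** *Let $\pi$ be $b$-spread, and let $k=\mathrm{KL}(\nu\|\pi)<\infty$. With $\Lambda$ as in Theorem 5,*
$$Q(t)\le3t^{1/4}\{1+k+Q(2\Lambda t)\}\qquad(0<t\le1).$$

*Proof.* Put $\rho=1/\Lambda$, $t'=\Lambda t$ and $\kappa=1+k+Q(2t')$. Define
$$a(\mu)=\mathbb E[m_t(Y_t)\mid\mu],\qquad\bar H(\mu)=\mathbb E[\Sigma_t(Y_t)\mid\mu].$$

*Step 1: reduction to $a$ and $\bar H$.* Given $(\mu,Y_{t'})$, the vector $Y_t$ has the law of $\rho Y_{t'}+\sqrt{t(1-\rho)}\,Z'$. Accordingly, put
$$\bar m(y)=\mathbb E\,m_t\big(\rho y+\sqrt{t(1-\rho)}\,Z'\big),\qquad\bar\Sigma(y)=\mathbb E\,\Sigma_t\big(\rho y+\sqrt{t(1-\rho)}\,Z'\big).$$
Given $\mu$, the conditional means of $\bar m(Y_{t'})$ and $\bar\Sigma(Y_{t'})$ are $a(\mu)$ and $\bar H(\mu)$. Moreover,
$$Q(t)/t=\mathbb E\langle\bar m(Y_{t'}),\mu\rangle=\mathbb E\langle\bar m(Y_{t'}),m_{t'}(Y_{t'})\rangle.$$
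The Cauchy–Schwarz inequality and $t\le t'$ give
$$Q(t)^2\le Q(t')\;t\,\mathbb E\|\bar m(Y_{t'})\|^2.$$

Fix $\mu$ and write $\rho Y_{t'}=t\mu+\sqrt{t\rho}\,Z$. As a function of $Z$, the vector $\bar m(Y_{t'})$ has Jacobian $\sqrt{t\rho}\,\bar\Sigma(Y_{t'})$. Theorem 5, applied to $f(z)=F_t(t\mu+\sqrt t\,z)/t$, gives
$$\mathbb E\big[\|\bar\Sigma(Y_{t'})\|^2\mid\mu\big]\le e\{\|\bar H(\mu)\|^2+1\}.$$
The Gaussian Poincaré inequality and $e\rho\le1$ now yield
$$Q(t)^2\le\kappa\,\big\{t\,\mathbb E\|a(\mu)\|^2+t^2\,\mathbb E\|\bar H(\mu)\|^2+t^2\big\}.\tag{B.8}$$

*Step 2: using the spread condition.* Let $Y=t\mu+\sqrt t\,Z$ and $Y'=t'\mu+\sqrt{t'}\,Z'$ be conditionally independent observations of $\mu$. Draw $\mu^*$ from the posterior given $Y$, using fresh randomness. Then $\mu^*$ has law $\nu$.

The density of $(Y,Y')$ with respect to $\gamma_t\otimes\gamma_{t'}$ is $\exp F_{t+t'}(y+y')$. By data processing and (B.7), the mutual informations satisfy
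$$I(\mu^*;Y')\le I(Y;Y')\le D_\nu(t+t')\le Q(2t').$$
The divergence of the law of $(\mu^*,Y')$ from $\pi\otimes\operatorname{law}(Y')$ is therefore at most $\kappa-1$.

Let $A$ be any measurable function of $Y'$ with $0\preceq A\preceq I$. Apply the variational inequality to $\langle\mu^*,A\mu^*\rangle-\|A\|^2$, and use (4.1). Since $\mathbb E[\mu^*\mu^{*\top}\mid Y,Y']=\Sigma_t(Y)+m_t(Y)m_t(Y)^\top$, we obtain
$$\mathbb E\langle\Sigma_t(Y),A\rangle+\mathbb E\langle m_t(Y),A\,m_t(Y)\rangle\le\kappa+\mathbb E\|A\|^2.\tag{B.9}$$
Both terms on the left are nonnegative.

*Step 3: bounding $a$.* Conditional independence gives $\mathbb E\|a(\mu)\|^2=\mathbb E\langle m_t(Y),\bar m(Y')\rangle$. Use (B.9) with $A$ the projection onto the span of $\bar m(Y')$. Since $\mathbb E\|\bar m(Y')\|^2\le Q(t)/t\le\kappa/t$,
$$t\,\mathbb E\|a(\mu)\|^2\le t\sqrt{\kappa+1}\,\sqrt{\kappa/t}\le\sqrt{2t}\,\kappa.\tag{B.10}$$

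*Step 4: bounding $\bar H$.* Put $A'=t\bar\Sigma(Y')\succeq0$. Conditional independence gives
$$t^2\,\mathbb E\|\bar H(\mu)\|^2=t\,\mathbb E\langle\Sigma_t(Y),A'\rangle.$$
By Gaussian integration by parts, $\sqrt{t(1-\rho)}\,\bar\Sigma(y)$ is the matrix of first Hermite coefficients of $z\mapsto m_t(\rho y+\sqrt{t(1-\rho)}\,z)$. Bessel's inequality therefore gives
$$\mathbb E\|A'\|^2\le Q(t)/(1-\rho)\le2\kappa.$$

Let $P$ be the spectral projection of $A'$ for the eigenvalues exceeding 1, so that $\|P\|^2\le\|A'\|^2$. Applying (B.9) to $A'(I-P)$ and to $P$ gives
$$t\,\mathbb E\langle\Sigma_t(Y),A'(I-P)\rangle\le3t\kappa,\qquad\mathbb E\|Pm_t(Y)\|^2\le3\kappa.$$
For the remaining part, note that $Z$ is independent of $(\mu,Y')$. Integration by parts in $Z$ gives
$$t\,\mathbb E\langle\Sigma_t(Y),A'P\rangle=\sqrt t\,\mathbb E\langle Pm_t(Y),A'PZ\rangle\le\sqrt t\,\sqrt{3\kappa}\,\sqrt{2\kappa}.$$
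Thus $t^2\,\mathbb E\|\bar H(\mu)\|^2\le(3+\sqrt6)\sqrt t\,\kappa$.

Combining this bound with (B.8) and (B.10) gives $Q(t)^2\le8\sqrt t\,\kappa^2$, which proves the lemma. ∎

**Lemma B.3.** *Put $\tau=\exp(-C_1\sqrt{\ell\log\ell})$ and $\delta=1/(10\ell)$, where $C_1$ is a sufficiently large absolute constant. If $\pi$ is $b$-spread, then every $\nu$ with $\mathrm{KL}(\nu\|\pi)<\infty$ satisfies*
$$D_\nu(t)\le\delta\{1+\mathrm{KL}(\nu\|\pi)\}\qquad(0<t\le\tau).$$

*Proof.* Put $k=\mathrm{KL}(\nu\|\pi)$, $\eta=3\tau^{1/8}$ and $J=\lfloor\log(1/\tau)/\{2\log(2\Lambda)\}\rfloor$. For large $C_1$, we have $3\eta\le\delta$.

The times $t_j=(2\Lambda)^jt$ with $0\le j\le J$ are at most $\sqrt\tau$. Lemma B.2 gives $Q(t_j)\le\eta\{1+k+Q(t_{j+1})\}$. Iterating and using (B.7), we obtain
$$D_\nu(t)\le Q(t)\le2\eta(1+k)+\eta^Jb.$$
Since $\log(2\Lambda)\le C\log\ell$, we have $(J-1)\log(1/\eta)\ge\ell$ for large $C_1$. Hence $\eta^Jb\le\eta$, and the claim follows. ∎

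**Proof of Theorem 4.** Let $\pi$ be the law of $\mu$, and put
$$\psi(t)=\log\mathbb E\exp(t\langle\mu,\mu'\rangle).$$
Then $0\le\psi(t)\le tb$ for $t\ge0$, the lower bound by Jensen's inequality.

The law $\bar\pi$ of the midpoint $\bar\mu=(\mu+\mu')/2$ is also $b$-spread. This follows from the convexity of $x\mapsto\langle x,Ax\rangle$ and the Cauchy–Schwarz inequality.

Fix $0<t\le\tau/4$. Tilt the law of $(\mu,\mu')$ by $\exp\{t\langle\mu,\mu'\rangle-\psi(t)\}$, and let $\nu$ be the resulting law of $\bar\mu$. Data processing gives
$$\mathrm{KL}(\nu\|\bar\pi)\le t\psi'(t)-\psi(t)\le t\psi'(t).$$

Let $L$ be the density of $Y_t$ with respect to $\gamma_t$ under the prior $\pi$. Expanding the square shows that $\tilde P=e^{-\psi(t)}L^2\gamma_t$ is the law of $2t\bar\mu+B_t$ with $\bar\mu\sim\nu$. Multiplying this vector by 2 shows that $\mathrm{KL}(\tilde P\|\gamma_t)=D_\nu(4t)$.

By the definition of $\tilde P$, this divergence equals $2\mathbb E_{\tilde P}\log L-\psi(t)$. The variational inequality gives $\mathbb E_{\tilde P}\log L\le\mathrm{KL}(\tilde P\|\gamma_t)$. It follows that $\psi(t)\le D_\nu(4t)$. Lemma B.3, applied with $\bar\pi$, now gives
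$$\psi(t)\le\delta\{1+t\psi'(t)\}\qquad(0<t\le\tau/4).$$

This says that $t^{-1/\delta}\{\psi(t)-\delta\}$ is nondecreasing on $(0,\tau/4]$. Comparing its values at $\tau/8$ and $\tau/4$, we obtain
$$\psi(\tau/8)\le\delta+2^{-1/\delta}b=\frac1{10\ell}+b^{\,1-10\log2}<\log\frac54.$$
Finally, $8/\tau\le\varphi(b)$ for a suitable constant in $\varphi$, and $\psi$ is nondecreasing on $[0,\infty)$. This proves the theorem. ∎
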